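\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathbb G}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Fc}{\mathcal F_\alpha^d}
\newcommand{\La}{\Lambda_\gamma^r}
\newcommand{\one}{\mathbf 1}
\newcommand{\pen}{\operatorname{pen}}

\title[Intensity estimation under varying error distributions]
{Nonparametric intensity estimation when every realization of a Poisson process has its own unknown error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We observe $n$ realizations of a Poisson process on the circle, each contaminated by additive errors. The unknown error density changes from one realization to the next, and each realization comes with $m$ draws from its own error density. We determine the minimax risk for estimating the intensity, up to constants and uniformly in $n$, $m$ and the exposure. For $m\ge2$ it is the risk under a common error density plus one new term, in which the sample sizes multiply and the degree of ill-posedness doubles. For $m=1$ consistent estimation is still possible, but at bounded exposure $n$ realizations are worth only $\sqrt n$. Under polynomial smoothness, unknown offsets of a single error density already force these rates when $m$ and the exposure are fixed. In the polynomial case we also construct a data-driven estimator that is rate optimal without logarithmic loss.
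\end{abstract}

\maketitle

\section{Introduction}

Point patterns recorded by an instrument are blurred, and the blur is often calibrated by recording a point source as well. When an experiment consists of many runs, the blur need not be stable. In short-exposure astronomy, for example, the atmosphere produces a new point spread function in every frame, and a faint reference star contributes only a few photons to each. A calibration point then describes only the run in which it was recorded.

The theory of deconvolution with a sample of errors has been developed for one fixed error density; see \cite{Neu97,Joh09,CL11,JS13}, and \cite{JS26} for a recent contribution. For Poisson processes on the circle it is due to Kroll \cite{Kro19}. He superposes the realizations into a single process and shows that the minimax risk is of order $\Psi+\Phi$. Here $\Psi$ is the risk under a known error density, and $\Phi$ depends only on the size of the error sample. The superposition loses nothing because all realizations share their error density. We ask what happens when they do not.

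More precisely, for $i=1,\dots,n$ we observe a \emph{run}
\begin{equation}\label{eq:obs}
N_i\sim\text{Poisson process with intensity }t\,(\lambda\star f_i),
\qquad Y_{i1},\dots,Y_{im}\ \text{i.i.d.}\sim f_i .
\end{equation}
All these objects are independent, $\star$ is convolution modulo $1$, and the exposure $t\ge1$ is known. The intensity $\lambda$ is to be estimated. The densities $f_1,\dots,f_n$ are unknown and unrelated, apart from belonging to one smoothness class. They are incidental parameters in the sense of Neyman and Scott \cite{NS48}. The model of \cite{Kro19} is the case $n=1$. There are two obvious reductions to it, and both fail. Pooling the runs yields the error density $n^{-1}\sum_if_i$, whose Fourier coefficients may cancel. Deconvolving each run separately leaves a bias that is governed by $m$ and is not removed by averaging.

Several related models have been studied. Known, unequal error laws are treated in \cite{DM08}, and a growing number of channels with known kernels in \cite{PS11}. The article \cite{Ben18} considers finitely many channels whose kernels are observed in Gaussian noise of vanishing level, so that each kernel can be estimated. In \cite{BGKM13} every Poisson process is translated by its own random shift, the law of the shifts being known. In optics, the averaged power spectrum of the frames is used in speckle interferometry \cite{Lab70}. Ratios of averaged cross and power spectra are used in speckle holography and in deconvolution from wave-front sensing \cite{LL73,PRF90}. We are not aware of minimax results for \eqref{eq:obs}, where for bounded $m$ no single $f_i$ can be estimated.

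We determine the minimax risk in \eqref{eq:obs} for all $n$, $m$ and $t$, over the abstract classes of \cite{Kro19}. To illustrate the result, let $\lambda$ have Sobolev smoothness $p>1/2$, and let the Fourier coefficients of the $f_i$ decay like $|j|^{-a}$ with $a>1$. For $m\ge2$ the squared $L^2$-risk is of order
\[
(nt)^{-\frac{2p}{2p+2a+1}}+(nm)^{-\frac{p\wedge a}{a}}+(ntm)^{-\frac{2p}{2p+4a+1}} .
\]
The first two terms are Kroll's rate at the pooled sample sizes. The third is the price of a varying error density. It involves the product of the sample sizes, so their contributions no longer separate. For $m=1$, the quantity $nt$ in the first term has to be replaced by $t\sqrt n$. For $m=0$ there is no consistent estimator.

Our estimator treats each frequency as an errors-in-variables regression across the runs (cf.~\cite{Ful87}), and chooses between the direct and the reverse regression. The lower bounds use error densities with random signs. Section~\ref{s:meth} describes the estimator, Section~\ref{s:minimax} contains the minimax theory, and Section~\ref{s:adap} treats adaptation. The proofs are in Appendices~\ref{a:minimax} and~\ref{a:adap}.

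\section{Methodology}\label{s:meth}

\subsection{Notation}
Let $e_j(x)=\exp(2\pi\mathrm i jx)$ and $c_j=e_j+e_{-j}$. For $g\in L^2=L^2([0,1))$ and a positive symmetric sequence $\omega$, put
\[
[g]_j=\int_0^1g\,e_{-j},\qquad \|g\|_\omega^2=\sum_{j\in\mathbb Z}\omega_j|[g]_j|^2 .
\]
We write $|N|$ for the number of points of $N$, and $\mu=[\lambda]_0$. For a random variable, $\|\cdot\|_q$ is its $L^q$-norm. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\omega$ and on the classes of Section~\ref{ss:ass}. In particular they do not depend on $n$, $m$, $t$ or the frequency $j$.

\subsection{The minimax point of view}
The maximum risk of an estimator $\widetilde\lambda$ and the minimax risk are
\[
\Rc(\widetilde\lambda)=\sup_{\lambda\in\La}\ \sup_{f_1,\dots,f_n\in\Fc}\E\|\widetilde\lambda-\lambda\|_\omega^2,
\qquad \Rc_{n,m,t}=\inf_{\widetilde\lambda}\Rc(\widetilde\lambda).
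\]

\subsection{Sequence space representation}
For $j\ge1$ define
\[
U_{ij}=\frac1{\sqrt t}\int e_{-j}\,dN_i,\qquad V_{ij}=\frac1{\sqrt m}\sum_{l=1}^me_{-j}(Y_{il}).
\]
By Campbell's theorem,
\begin{equation}\label{eq:seq}
U_{ij}=z_j\phi_{ij}+\xi_{ij},\qquad V_{ij}=\phi_{ij}+\eta_{ij},
\end{equation}
where $z_j=\sqrt{t/m}\,[\lambda]_j$, $\phi_{ij}=\sqrt m\,[f_i]_j$, and $\xi_{ij},\eta_{ij}$ are centred. Thus $z_j$ is the slope of a line through the origin, observed with error in both coordinates. Put $S_j=n^{-1}\sum_i|\phi_{ij}|^2$ and $M_j=n^{-1}\sum_i|V_{ij}|^2$, and let
\[
A_j=\frac1n\sum_{i=1}^n\Big(|U_{ij}|^2-\frac{|N_i|}t\Big),\qquad
B_j=\frac1n\sum_{i=1}^nU_{ij}\overline{V_{ij}},\qquad
C_j=\frac{m}{m-1}(M_j-1).
\]
The statistic $C_j$ is defined only for $m\ge2$. Since $\E|\xi_{ij}|^2=\mu$ and $\E|\eta_{ij}|^2=1-|[f_i]_j|^2$, we have
\begin{equation}\label{eq:means}
\E A_j=S_j|z_j|^2,\qquad \E B_j=S_jz_j,\qquad \E C_j=S_j .
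\end{equation}

\subsection{Orthonormal series estimator}
By \eqref{eq:means}, both $B_j/C_j$ and $A_j/\overline{B_j}$ are candidates for estimating $z_j$. The first is the ratio familiar from optics. The second exploits the Poisson property of $N_i$ and is available even for $m=1$. We take the one with the larger denominator:
\[
(P_j,Q_j)=\begin{cases}(B_j,C_j)&\text{if $m\ge2$ and }|C_j|\ge|B_j|,\\
(A_j,\overline{B_j})&\text{otherwise.}\end{cases}
\]
Following \cite{Neu97}, we discard denominators below their noise level. Let
\[
\widehat\Delta_j^2=\frac1n\Big(1+\frac1n\sum_{i=1}^n\big(|U_{ij}|^2+|V_{ij}|^2\big)\Big),
\qquad \beta_j^2=\one_{\{m=1\}}\frac{\alpha_j}{\sqrt n},
\]
where $\alpha$ is the sequence defining $\Fc$ below. Set
\[
\Omega_j=\{|Q_j|\ge\widehat\Delta_j+\beta_j\},\qquad
\widehat z_j=\frac{P_j}{Q_j}\one_{\Omega_j},\qquad
\widehat{[\lambda]}_j=\sqrt{m/t}\;\widehat z_j .
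\]
Negative frequencies are estimated by complex conjugation. With $\widehat\mu=(nt)^{-1}\sum_i|N_i|$, the estimator with dimension parameter $k\geq 0$ is
\[
\widehat\lambda_k=\widehat\mu+\sum_{1\le|j|\le k}\widehat{[\lambda]}_j\,e_j .
\]

\section{Minimax theory}\label{s:minimax}

\subsection{Model assumptions}\label{ss:ass}
We use the classes and the standing assumption of \cite{Kro19}. For $r>0$ and $d\ge1$,
\begin{align*}
\La&=\{\lambda\in L^2:\lambda\ge0,\ \|\lambda\|_\gamma^2\le r\},\\
\Fc&=\{f\in L^2: f\ge0,\ [f]_0=1,\ \alpha_j/d\le|[f]_j|^2\le d\alpha_j\text{ for all }j\}.
\end{align*}

\begin{ass}\label{ass}
The sequences $\omega,\gamma,\alpha$ are positive, symmetric and equal to $1$ at $j=0$. Moreover $\gamma_j\ge1$, $\sum_j\alpha_j<\infty$, and both $\omega_j/\gamma_j$ and $\alpha_j$ are non-increasing in $|j|$.
\end{ass}

\subsection{Minimax lower bounds}
For a positive sequence $v=(v_j)_{j\ge1}$ let
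\[
\Psi[v]=\inf_{k\ge0}\Big\{\frac{\omega_{k+1}}{\gamma_{k+1}}+\sum_{j=1}^k\omega_jv_j\Big\}.
\]
The rates are expressed through
\[
\Psi_x=\Psi\Big[\Big(\frac1{x\alpha_j}\Big)_j\Big],\qquad
\Xi_x=\Psi\Big[\Big(\frac1{x\alpha_j^2}\Big)_j\Big],\qquad
\Phi_x=\sup_{j\ge1}\frac{\omega_j}{\gamma_j}\min\Big(1,\frac1{x\alpha_j}\Big).
\]
Up to minor changes in the definition of $\Psi_x$, the quantities $\Psi_x$ and $\Phi_x$ are the two rates of \cite{Kro19}. The new quantity $\Xi_x$ is the rate of a deconvolution problem in which the error is added twice. For the lower bounds we require:
\begin{itemize}
\item[(C1)] $\Gamma=\sum_{j\ge1}\gamma_j^{-1}<\infty$;
\item[(C2)] $d\ge2$ and $\sum_{j\ge1}\alpha_j^{1/2}\le\sqrt d/16$.
\end{itemize}
Condition (C1) is also imposed in \cite{Kro19}. Condition (C2) allows us to change the signs of Fourier coefficients without leaving $\Fc$. It holds for all large $d$ if $\sum_j\alpha_j^{1/2}<\infty$.

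\begin{thm}\label{thm:low}
Let Assumption~\ref{ass}, (C1) and (C2) hold. Then, for all $n,m,t\ge1$,
\[
\Rc_{n,m,t}\gtrsim\Psi_{nt}+\Phi_{nm}+\Xi_{ntm}.
\]
Moreover, $\Rc_{n,0,t}\gtrsim1$.
\end{thm}

With one error per run the statistic $C_j$ is missing. The next theorem shows that nothing can replace it.

\begin{thm}\label{thm:one}
Let Assumption~\ref{ass}, (C1) and (C2) hold. Then, for all $n,t\ge1$,
\[
\Rc_{n,1,t}\gtrsim\Psi_{t\sqrt n}.
\]
\end{thm}

All error densities in the proofs of these two theorems are even. Hence symmetry of the errors would not improve the rates.

\subsection{Upper bound}
Put
\[
v^*_j=\frac1{nt\alpha_j}+\frac1{ntm\alpha_j^2}+\frac{\one_{\{m=1\}}}{t\sqrt n\,\alpha_j},
\]
and let $k^*$ attain the infimum defining $\Psi[v^*]$ within a factor $2$.

\begin{thm}\label{thm:up}
Let Assumption~\ref{ass} hold. Then, for all $n,m,t\ge1$,
\[
\Rc(\widehat\lambda_{k^*})\lesssim\Psi[v^*]+\Phi_{nm}.
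\]
\end{thm}

The functional $\Psi[\cdot]$ is monotone. It is also subadditive, as one sees by taking the smaller of two indices $k$. The three theorems therefore give our main result.

\begin{cor}\label{cor:main}
Let Assumption~\ref{ass}, (C1) and (C2) hold. Then, uniformly in $n,m,t\ge1$,
\[
\Rc_{n,m,t}\asymp
\begin{cases}
\Psi_{nt}+\Phi_{nm}+\Xi_{ntm},&m\ge2,\\
\Psi_{t\sqrt n}+\Phi_{n}+\Xi_{nt},&m=1.
\end{cases}
\]
\end{cor}

For $n=1$ the new term is redundant, in agreement with \cite{Kro19}. Indeed, stopping the sum at the last index with $m\alpha_j\ge1$ shows that $\Xi_{tm}\le\Psi_t+\Phi_m$.

\subsection{Examples of convergence rates}\label{ss:ex}
Let $\omega_j=|j|^{2s}$ for $j\neq0$, with $s\ge0$. For $p,a>0$ and $j\ne0$, the label (pol) stands for $\gamma_j=|j|^{2p}$ or $\alpha_j=|j|^{-2a}$. The label (exp) stands for $\gamma_j=e^{2p|j|}$ or $\alpha_j=e^{-2a|j|}$. Table~\ref{tab} lists the rates for fixed $m$ and $t$.

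\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccccc}
$\gamma$&$\alpha$&common $f$&varying $f_i$, $m\ge2$&varying $f_i$, $m=1$\\ \hline
(pol)&(pol)&$n^{-\frac{2p}{2p+2a+1}}$&$n^{-\frac{2p}{2p+4a+1}}$&$n^{-\frac{p}{2p+2a+1}}$\\
(exp)&(pol)&$(\log n)^{2a+1}/n$&$(\log n)^{4a+1}/n$&$(\log n)^{2a+1}/\sqrt n$\\
(pol)&(exp)&$(\log n)^{-2p}$&$(\log n)^{-2p}$&$(\log n)^{-2p}$\\
(exp)&(exp)&$n^{-\frac p{p+a}}$&$n^{-\frac p{p+2a}}$&$n^{-\frac p{2p+2a}}$
\end{tabular}
\caption{Minimax rates for $s=0$ and fixed $m,t$. The column for a common $f$ is from \cite{Kro19}. Our lower bounds require $d$ large, with $p>1/2$ if $\gamma$ is (pol) and $a>1$ if $\alpha$ is (pol).}\label{tab}
\end{table}

In the scenario (pol)-(pol) with $p>s$ we have, for $x\geq1$,
\begin{equation}\label{eq:pol}
\Psi_x\asymp x^{-\frac{2(p-s)}{2p+2a+1}},\qquad
\Xi_x\asymp x^{-\frac{2(p-s)}{2p+4a+1}},\qquad
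\Phi_x\asymp x^{-\frac{(p-s)\wedge a}{a}}.
\end{equation}
This tells us when a varying error density costs nothing. Suppose that $m\ge2$ and $p-s\le a$. The rate under a common error density is $K^{-2(p-s)}$, where
\[
K=\min\{(nt)^{1/(2p+2a+1)},(nm)^{1/(2a)}\}.
\]
By Corollary~\ref{cor:main}, this rate is retained if and only if $ntm\gtrsim K^{2p+4a+1}$, which is equivalent to
\[
m\gtrsim K^{2a}\qquad\text{or}\qquad t\gtrsim K^{2p+2a+1}.
\]
In words, one of the two samples of a \emph{single} run must be large enough to resolve the frequency $K$.

One might suspect that the losses in Table~\ref{tab} arise only because the $f_i$ may differ in infinitely many parameters. In fact one parameter per run suffices. Let $\Rc^{\mathrm{off}}_{n,m,t}$ be the minimax risk in the submodel $f_i=f(\cdot-\vartheta_i)$, where $f\in\Fc$ and the offsets $\vartheta_i\in[0,1)$ are unknown.

\begin{thm}\label{thm:off}
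Consider the scenario (pol)-(pol) with $p>s$, and let (C1) and (C2) hold. For fixed $m,t\ge1$, with constants that may depend on them,
\[
\Rc^{\mathrm{off}}_{n,m,t}\asymp\Rc_{n,m,t}\asymp
\begin{cases}
n^{-2(p-s)/(2p+4a+1)},&m\ge2,\\
n^{-(p-s)/(2p+2a+1)},&m=1.
\end{cases}
\]
\end{thm}

\section{Adaptive estimation}\label{s:adap}

The index $k^*$ depends on both classes. We replace it by a block thresholding rule (see \cite{HKP98} for this technique). The rule is applied to the cross products $B_j$ rather than to the ratios $\widehat z_j$. Given the error samples, the $B_j$ are linear in the Poisson processes, so a concentration inequality is available.

Let $T=nt$, and consider the blocks $I=\{J,\dots,2J-1\}$ with $J\in\{1,2,4,\dots\}$ and $J\le T$. Define
\[
W_I=\frac1n\sum_{j\in I}(1+M_j),\qquad
\pen_I=40(1+\widehat\mu)W_I+\sum_{j\in I}\beta_j^2 .
\]
The block $I$ is kept on the event $\mathcal K_I=\{\sum_{j\in I}|B_j|^2>\pen_I\}$, and the estimator is
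\[
\widehat\lambda=\widehat\mu+\sum_I\one_{\mathcal K_I}\sum_{|j|\in I}\widehat{[\lambda]}_j\,e_j .
\]
For $m\ge2$ we have $\beta_j=0$, so $\widehat\lambda$ is fully data-driven. For $m=1$ it is only partially adaptive, since it uses $\alpha$. It never uses $\gamma$, $\omega$, $r$ or $d$.

\begin{thm}\label{thm:adap}
Consider the scenario (pol)-(pol) with $p>s\ge0$ and $a>1/2$. Then, for all $n,m,t\ge1$,
\[
\Rc(\widehat\lambda)\lesssim\Psi[v^*]+\Phi_{nm}.
\]
\end{thm}

Thus $\widehat\lambda$ attains the rates of Corollary~\ref{cor:main} with no logarithmic loss and with no restriction linking the three sample sizes.

\appendix

\section{Proofs of Section~\ref{s:minimax}}\label{a:minimax}

\subsection{Proof of Theorem~\ref{thm:low}}\label{ss:low}
Let $H^2(\PP,\Q)=\int(\sqrt{d\PP}-\sqrt{d\Q})^2$. This quantity is jointly convex, and subadditive over products. For Poisson processes with intensities $\ell,\ell'$ it is at most $\int(\sqrt\ell-\sqrt{\ell'})^2$ \cite[Theorem~3.2.1]{Rei93}.

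\smallskip\noindent\emph{Reduction scheme.}
We use Assouad's method with a prior on the error density. Let $\mathcal J\subset\{1,2,\dots\}$ be finite. For $\sigma\in\{0,1\}^{\mathcal J}$ let $\lambda^\sigma\in\La$, and suppose that changing $\sigma_j$ changes $[\lambda^\sigma]_j$ by at least $\delta_j$. Draw $f_1,\dots,f_n$ independently from a prior on $\Fc$, which may depend on $\sigma$. The runs are then i.i.d.\ with some law $\Q^\sigma$. We claim that
\begin{equation}\label{eq:assouad}
H^2(\Q^\sigma,\Q^{\sigma'})\le\frac1n\ \text{ for all neighbours }\sigma,\sigma'
\quad\Longrightarrow\quad
\Rc_{n,m,t}\ge\frac1{16}\sum_{j\in\mathcal J}\omega_j\delta_j^2 .
\end{equation}
Indeed, the $n$-fold products have Hellinger affinity at least $1/2$. If $\sigma$ and $\sigma'$ differ at $j$, the triangle and Cauchy--Schwarz inequalities give
\[
\E_\sigma|[\widetilde\lambda-\lambda^\sigma]_j|^2+\E_{\sigma'}|[\widetilde\lambda-\lambda^{\sigma'}]_j|^2\ge\delta_j^2/8 .
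\]
Averaging over $\sigma$ and summing over $j$ proves \eqref{eq:assouad}.

\smallskip\noindent\emph{Hypotheses.}
Let $\mu=\sqrt{r/2}$ and $u_j=\sqrt{\alpha_j/d}$. Let $\theta_j\ge0$ have finite support $\mathcal J$ and satisfy $\sum_j\gamma_j\theta_j^2\le1$. All our hypotheses have the form
\begin{equation}\label{eq:hyp}
f=1+\sum_{j\ge1}x_ju_jc_j,\qquad
\lambda=\mu\Big(1+\kappa\sum_{j\ge1}y_j\theta_jc_j\Big),
\end{equation}
with real numbers $1\le|x_j|\le2$ and $|y_j|\le1$. The constant $0<\kappa\le\min\{1/2,1/(8\sqrt\Gamma)\}$ will be taken small, and we put $\sigma_j=0$ for $j\notin\mathcal J$. By (C2), $|f-1|\le1/4$ and $f\in\Fc$. By (C1) and the Cauchy--Schwarz inequality, $|\lambda/\mu-1|\le1/4$. Also $\|\lambda\|_\gamma^2\le\mu^2(1+2\kappa^2)\le r$, so $\lambda\in\La$. The functions $f$ and
\[
g=(\lambda\star f)/\mu=1+\kappa\sum_{j\ge1}x_jy_j\theta_ju_jc_j
\]
are densities with values in $[3/4,5/4]$. For a fixed $j$, the same is true of the functions $f_\circ$ and $g_\circ$ obtained by deleting their $j$-th terms.

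For any positive non-decreasing sequence $v$ we can choose $\theta$ such that
\begin{equation}\label{eq:theta}
\theta_j^2\le v_j,\qquad \sum_j\omega_j\theta_j^2\ge\Psi[v]/2 .
\end{equation}
To do so, let $k\geq0$ be maximal with $\sum_{j=1}^k\gamma_jv_j\le1$. Put $\theta_j^2=v_j$ for $j\le k$, choose $\theta_{k+1}$ so that $\sum_{j=1}^{k+1}\gamma_j\theta_j^2=1$, and let the other $\theta_j$ vanish. Then $\sum_j\omega_j\theta_j^2$ is at least $\sum_{j=1}^k\omega_jv_j$, and by monotonicity it is at least $\omega_{k+1}/\gamma_{k+1}$.

\smallskip\noindent\emph{The terms $\Psi_{nt}$ and $\Xi_{ntm}$.}
Take $y_j=(-1)^{\sigma_j}$, and let the $x_j$ be independent uniform signs. Consider neighbours that differ at $j$. By convexity we may condition on all $x_l$ with $l\ne j$. Put $b=\kappa\theta_ju_j$. Let $\PP_\pm$ be the Poisson law with intensity $t\mu(g_\circ\pm bc_j)$, and let $\G_\pm$ be the law of $m$ draws from $f_\circ\pm u_jc_j$. The two conditional laws of a run are
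\[
\Q=\tfrac12(\PP_+\otimes\G_++\PP_-\otimes\G_-),\qquad
\Q'=\tfrac12(\PP_-\otimes\G_++\PP_+\otimes\G_-).
\]
Both their sum and their difference factorize:
\[
\Q\pm\Q'=\tfrac12(\PP_+\pm\PP_-)\otimes(\G_+\pm\G_-).
\]
Hence the divergence $\mathsf D(\Q,\Q')=\int(d\Q-d\Q')^2/(d\Q+d\Q')$ satisfies
\[
\mathsf D(\Q,\Q')=\tfrac12\,\mathsf D(\PP_+,\PP_-)\,\mathsf D(\G_+,\G_-).
\]
Since $H^2\le\mathsf D\le2H^2$, we obtain
\[
H^2(\Q,\Q')\le2H^2(\PP_+,\PP_-)H^2(\G_+,\G_-)\lesssim\kappa^2\,t\theta_j^2\alpha_j\min(1,m\alpha_j).
\]
Choose $\theta$ by \eqref{eq:theta}, first with $v_j=1/(nt\alpha_j)$ and then with $v_j=1/(ntm\alpha_j^2)$. In both cases $H^2(\Q,\Q')\lesssim\kappa^2/n$. For small $\kappa$, \eqref{eq:assouad} applies with $\delta_j=2\mu\kappa\theta_j$ and gives the two bounds.

\smallskip\noindent\emph{The term $\Phi_{nm}$.}
This is the two-point construction of \cite{Neu97,Kro19}, with a common error density. Fix $j\geq1$, and take $\mathcal J=\{j\}$ and $\theta_j=\gamma_j^{-1/2}$. With $h=\kappa\min\{1,(nm\alpha_j)^{-1/2}\}$, put $x_j=1+\sigma_jh$, $y_j=1/x_j$, and $x_l=1$ for $l\ne j$. Then $g$ does not depend on $\sigma$, and so $H^2(\Q^0,\Q^1)\lesssim mh^2\alpha_j\le\kappa^2/n$. Apply \eqref{eq:assouad} with $\delta_j=\mu\kappa\theta_jh/2$ and take the supremum over $j$. For $m=0$, the same construction with $j=1$ and $h=\kappa$ gives $\Q^0=\Q^1$, whence $\Rc_{n,0,t}\gtrsim1$. \qed

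\subsection{Proof of Theorem~\ref{thm:one}}
Choose $\theta$ by \eqref{eq:theta} with $v_j=1/(t\sqrt n\,\alpha_j)$. In \eqref{eq:hyp} take
\[
x_j=2^{\sigma_j}\varepsilon_j,\qquad y_j=4^{-\sigma_j},
\]
with independent uniform signs $\varepsilon_j$. Then $x_j^2y_j=1$, so the mean of $B_j$ does not depend on $\sigma$. Consider neighbours that differ at $j$, and condition on the $\varepsilon_l$ with $l\ne j$.

Under $\E_\circ$, let $N$ be a Poisson process with intensity $t\mu g_\circ$, and let $Y\sim f_\circ$ be independent of it. Define
\[
L_b=\prod_{x\in N}\Big(1+b\,\frac{c_j(x)}{g_\circ(x)}\Big),\qquad
q_{b,u}=\frac12\sum_{\varepsilon=\pm1}L_{\varepsilon b}\Big(1+\varepsilon u\,\frac{c_j(Y)}{f_\circ(Y)}\Big).
\]
Since $\int c_j=0$, the two conditional laws of a run have densities $q=q_{b,u}$ and $q'=q_{b/2,2u}$, where $u=u_j\le1/16$ and $b=\kappa\theta_ju_j\le1/32$. Note that $tb^2\le\kappa^2/\sqrt n$.

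We have $|uc_j/f_\circ|\le1/2$ and $c_j^2/g_\circ^2\le8$. The inequality between the arithmetic and geometric means therefore yields
\[
q\ge\tfrac12(L_bL_{-b})^{1/2}\ge\tfrac12\tau^{-|N|},\qquad \tau=(1-8b^2)^{-1/2}\le1+8b^2 .
\]
Thus the squared Hellinger distance is at most
\[
\E_\circ[(q-q')^2/q]\le2\,\E_\circ[\tau^{|N|}(q-q')^2].
\]
The generating functional of $N$ is $\E_\circ\prod_{x\in N}\psi(x)=\exp(t\mu\int(\psi-1)g_\circ)$. It gives, for any parameters,
\[
\E_\circ[\tau^{|N|}q_{b_1,w_1}q_{b_2,w_2}]
=e^{t\mu(\tau-1)}\big\{\cosh(I_1b_1b_2)+I_2w_1w_2\sinh(I_1b_1b_2)\big\},
\]
where $I_1=\tau t\mu\int c_j^2/g_\circ\lesssim t$ and $I_2=\int c_j^2/f_\circ\le8/3$. With $h=I_1b^2$, it follows that $\E_\circ[\tau^{|N|}(q-q')^2]$ equals
\[
e^{t\mu(\tau-1)}\Big\{\cosh h-2\cosh\frac h2+\cosh\frac h4
+I_2u^2\Big(\sinh h-4\sinh\frac h2+4\sinh\frac h4\Big)\Big\}.
\]
The constant and linear terms in $h$ cancel. Both $h$ and $t\mu(\tau-1)$ are $\lesssim\kappa^2/\sqrt n$, so the expression is $\lesssim h^2\lesssim\kappa^4/n$. For small $\kappa$ the theorem follows from \eqref{eq:assouad} with $\delta_j=\frac34\mu\kappa\theta_j$. \qed

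\subsection{Proof of Theorem~\ref{thm:up}}
Put
\[
\nu_j=\frac tm\,v_j^*=\frac1{nm\alpha_j}+\frac1{n(m\alpha_j)^2}+\frac{\one_{\{m=1\}}}{\sqrt n\,\alpha_j},
\qquad \chi_j=\min\Big(1,\frac1{nm\alpha_j}\Big).
\]
Lemmas~\ref{l:mom} and~\ref{l:path} below give $\E|\widehat z_j-z_j|^2\lesssim\nu_j+|z_j|^2\chi_j$. Multiplying by $m/t$, we get
\[
\E|\widehat{[\lambda]}_j-[\lambda]_j|^2\lesssim v^*_j+|[\lambda]_j|^2\chi_j .
\]
We have $\sum_{j\ge1}\omega_j|[\lambda]_j|^2\chi_j\le r\Phi_{nm}$ and $\E|\widehat\mu-\mu|^2\le\sqrt r/(nt)$. The frequencies $|j|>k$ contribute at most $r\omega_{k+1}/\gamma_{k+1}$. Hence
\[
\Rc(\widehat\lambda_k)\lesssim\frac1{nt}+\sum_{j=1}^k\omega_jv_j^*+\frac{\omega_{k+1}}{\gamma_{k+1}}+\Phi_{nm}.
\]
The first term can be dropped, because $\Psi[v^*]\ge\min(\omega_1/\gamma_1,\omega_1v_1^*)\gtrsim1/(nt)$. Taking $k=k^*$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:off}}
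The upper bounds follow from Theorem~\ref{thm:up} and \eqref{eq:pol}, since $\Fc$ is invariant under translations.

For the lower bounds let $\mathcal J=\{K+1,\dots,2K\}$ and $\theta_j^2=(2K)^{-2p-1}$ on $\mathcal J$. Then $\sum_j\gamma_j\theta_j^2\le1$ and $\sum_j\omega_j\theta_j^2\gtrsim K^{-2(p-s)}$. We use \eqref{eq:hyp} with non-random $x_j$, and take as prior a uniform random translate of $f$. The argument for \eqref{eq:assouad} then bounds $\Rc^{\mathrm{off}}_{n,m,t}$.

Under every hypothesis, $|N|$ is Poisson with mean $t\mu$. Given $|N|=k$, the $m$ errors and the $k$ points, listed in random order, have a joint density that is at least $(3/4)^{m+k}$. Its Fourier coefficient at $(h_1,\dots,h_m,l_1,\dots,l_k)\in\mathbb Z^{m+k}$ is
\begin{equation}\label{eq:coef}
\one_{\{\sum h_i+\sum l_i=0\}}\prod_{i=1}^m[f]_{h_i}\prod_{i=1}^k[g]_{l_i}.
\end{equation}
For neighbours that differ at $j$, let $Z_k$ be the sum of the squared differences of these coefficients. By Parseval's identity,
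\[
H^2(\Q^\sigma,\Q^{\sigma'})\le\sum_{k\ge0}e^{-t\mu}\frac{(t\mu)^k}{k!}\Big(\frac43\Big)^{m+k}Z_k .
\]
It therefore suffices to show that $Z_k\le C^k\kappa^2/n$ for a constant $C$ independent of $\kappa$.

\smallskip\noindent\emph{The case $m\ge2$.}
Take $x_l=1$, $y_l=(-1)^{\sigma_l}$ and $K=\lceil n^{1/(2p+4a+1)}\rceil$. A coefficient \eqref{eq:coef} can change only in sign, and only if some $l_i=\pm j$. All $|[f]_l|^2$ and $|[g]_l|^2$ are at most $\alpha_l$. The convolution on $\mathbb Z$ satisfies
\[
(\alpha*\alpha)_l\le2^{2a+1}\Big(\sum_h\alpha_h\Big)\alpha_l,
\]
because one of two integers with sum $l$ has modulus at least $|l|/2$. Consequently
\[
Z_k\le8k\,|[g]_j|^2\,(\alpha^{*(m+k-1)})_j\le C^k\kappa^2\theta_j^2\alpha_j^2\le C^k\kappa^2/n .
\]

\smallskip\noindent\emph{The case $m=1$.}
Take $x_l=2^{\sigma_l}$, $y_l=4^{-\sigma_l}$ and $K=\lceil n^{1/(4p+4a+2)}\rceil$. Then $|[g]_l|^2\le\kappa^2/\sqrt n$ for $l\ne0$. If at most one $l_i$ is non-zero, \eqref{eq:coef} equals $0$, $1$ or $[f]_{-l}[g]_l=\kappa\theta_{|l|}u_{|l|}^2$, and does not depend on $\sigma$. Any other coefficient can change only if $h_1$ or some $l_i$ equals $\pm j$. We bound the sum of the squares of these coefficients under either hypothesis, using $\int f^2\le2$ and $\int g^2\le2$.

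First let $l_i=\pm j$ and $l_{i'}\ne0$ for some $i\ne i'$. The index $l_{i'}$ is determined by the others, so these terms contribute at most $2k^2\cdot2^{k-1}\kappa^4/n$. Next let $h_1=\pm j$ and $l_i,l_{i'}\ne0$. Only $2K$ values of $l_i$ contribute, and $l_{i'}$ is again determined by the other indices. These terms contribute at most $4K|[f]_j|^2k^2\cdot2^{k-2}\kappa^4/n$, and $K|[f]_j|^2\le2K^{1-2a}\le2$. Thus $Z_k\le C^k\kappa^4/n$. \qed

\subsection{Auxiliary results for the proof of Theorem~\ref{thm:up}}
Define
\[
\Delta_j^2=\frac{1+S_j(1+|z_j|^2)}n,\qquad
\zeta_j^2=\frac1n\sum_{i=1}^n\big(|\xi_{ij}|^2+|\eta_{ij}|^2\big).
\]
Let $D_j$ be the largest of $|A_j-\E A_j|$, $|B_j-\E B_j|$ and, if $m\ge2$, $|C_j-\E C_j|$. Put
\[
X_j=1+\zeta_j+D_j/\Delta_j .
\]
The number $\sqrt n\,\widehat\Delta_j$ is the Euclidean norm of the vector with entries $1$, $U_{ij}/\sqrt n$ and $V_{ij}/\sqrt n$, $i\le n$. The number $\sqrt n\,\Delta_j$ is the norm of its mean. Both are at least $1$, and they differ by at most $\zeta_j$. This argument, with and without the entries $U_{ij}$, shows that
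\begin{equation}\label{eq:comp}
\Delta_j/X_j\le\widehat\Delta_j\le X_j\Delta_j,\qquad 1+S_j\le X_j^2(1+M_j).
\end{equation}

\begin{lem}\label{l:mom}
For every $q\ge2$, $\|X_j\|_q$ is bounded by a constant depending only on $q$ and $r$.
\end{lem}

\begin{proof}
We omit the index $j$. For independent centred variables $Z_i$, the Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}\label{eq:MZ}
\Big\|\sum_iZ_i\Big\|_q^2\le C_q\sum_i\|Z_i\|_q^2 .
\end{equation}
In particular, all moments of $\eta_i$ are bounded. The cumulants of order $k\ge2$ of the real and imaginary parts of $\xi_i$ have modulus at most $t^{1-k/2}\mu\le\sqrt r$. Hence all moments of $\xi_i$ are bounded, and so are those of $\zeta$. The same argument applies to $|N_i|/t$.

By \eqref{eq:seq}, the variables $A-\E A$, $B-\E B$ and $C-\E C$ are the averages over $i$ of the independent centred variables
\begin{gather*}
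2\Re(\overline{z\phi_i}\,\xi_i)+|\xi_i|^2-|N_i|/t,\qquad
z\phi_i\overline{\eta_i}+\overline{\phi_i}\,\xi_i+\xi_i\overline{\eta_i},\\
\tfrac m{m-1}\big(2\Re(\overline{\phi_i}\,\eta_i)+|\eta_i|^2-\E|\eta_i|^2\big),
\end{gather*}
respectively. Each has $L^q$-norm $\lesssim1+(1+|z|)|\phi_i|$. By \eqref{eq:MZ}, $\|D\|_q\lesssim\Delta$.
\end{proof}

\begin{lem}\label{l:path}
For every $j\ge1$ and every outcome,
\[
|\widehat z_j-z_j|^2\lesssim X_j^6\min\{1+|z_j|^2,\ \nu_j+|z_j|^2\chi_j\}.
\]
\end{lem}

\begin{proof}
We omit the index $j$. Let $w=\max(1,|z|)$ and $\Delta'=\Delta+\beta$. Put $y=w$ if $m\ge2$, and $y=|z|$ if $m=1$. By \eqref{eq:means} and the choice of $(P,Q)$,
\[
|P-zQ|\le2wX\Delta,\qquad |Q|\ge Sy-X\Delta .
\]
By \eqref{eq:comp}, the threshold $\widehat\Delta+\beta$ lies between $\Delta'/X$ and $X\Delta'$.

On $\Omega$ we thus have $\Delta'\le X|Q|$ and $Sy\le2X^2|Q|$. Therefore
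\begin{equation}\label{eq:on}
|\widehat z-z|\le\frac{4X^3w\Delta}{\max(\Delta',Sy)} .
\end{equation}
Outside $\Omega$ we have $Sy\le2X\Delta'$, so that
\begin{equation}\label{eq:out}
|\widehat z-z|=|z|\le\min(w,\,2X\Delta'/S).
\end{equation}
In both cases $|\widehat z-z|\le4X^3w$, which is the first bound. If $nm\alpha<1$, then $\nu\ge1$ and $\chi=1$, so the second bound follows from the first.

Now let $nm\alpha\ge1$. Since $S\ge m\alpha/d$,
\[
\frac{\Delta^2+\beta^2}{S^2}=\frac1{nS^2}+\frac{1+|z|^2}{nS}+\frac{\beta^2}{S^2}\lesssim\nu+|z|^2\chi .
\]
This settles \eqref{eq:out}, and also \eqref{eq:on} when $y=w$. If $y\ne w$, then $m=1$, $w=1$ and $S\le1$, whence $\Delta^2\le3/n$. In that case \eqref{eq:on} is at most $4X^3\Delta/\beta$, and $\Delta^2/\beta^2\le3/(\sqrt n\,\alpha)\le3\nu$.
\end{proof}

\section{Proofs of Section~\ref{s:adap}}\label{a:adap}

\subsection{Proof of Theorem~\ref{thm:adap}}
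Fix a block $I=\{J,\dots,2J-1\}$, and put
\[
S=m\alpha_J,\qquad \nu=\nu_J,\qquad \chi=\chi_J,\qquad Z=\sum_{j\in I}|z_j|^2 .
\]
For $j\in I$ we have $S_j\asymp S$, $\nu_j\asymp\nu$ and $\chi_j\asymp\chi$. Note also that $S^2\nu=(1+S)/n+\beta_J^2$. We prove two bounds for the loss
\[
\mathcal L_I=\sum_{j\in I}|\widehat z_j\one_{\mathcal K_I}-z_j|^2 .
\]

\smallskip\noindent\emph{First bound.}
By Lemmas~\ref{l:mom} and~\ref{l:path}, $\E[\mathcal L_I\one_{\mathcal K_I}]\lesssim J\nu+Z\chi$. Outside $\mathcal K_I$ the loss equals $Z$, and
\[
S^2Z\lesssim\sum_{j\in I}|\E B_j|^2\le2\pen_I+2\sum_{j\in I}X_j^2\Delta_j^2 .
\]
The variables $\widehat\mu$ and $W_I$ are independent, and $\E M_j\le1+S_j$. So the right-hand side has expectation $\lesssim JS^2\nu+SZ/n$. It follows that $Z\,\PP(\mathcal K_I^c)\lesssim\min\{Z,\,J\nu+Z/(nS)\}$. Altogether,
\begin{equation}\label{eq:first}
\E\mathcal L_I\lesssim J\nu+Z\chi .
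\end{equation}

\smallskip\noindent\emph{Second bound.}
Write $B_j=z_jG_j+R_j$, where
\[
G_j=\frac1n\sum_{i=1}^n\phi_{ij}\overline{V_{ij}},\qquad
R_j=\frac1n\sum_{i=1}^n\xi_{ij}\overline{V_{ij}} .
\]
Consider the event $\mathcal G_I=\{\sum_{j\in I}|R_j|^2\le\pen_I/4\}$. Let $\widetilde X=J^{-1}\sum_{j\in I}X_j^6$, which has bounded moments of all orders by Lemma~\ref{l:mom}. By Lemma~\ref{l:path},
\begin{equation}\label{eq:loss}
\mathcal L_I\lesssim\sum_{j\in I}X_j^6|z_j|^2+\min(1,\nu)\,J\widetilde X\one_{\mathcal K_I}.
\end{equation}
By \eqref{eq:comp}, $X_j\ge1$ and the Cauchy--Schwarz inequality,
\[
\pen_I\gtrsim S^2\nu\sum_{j\in I}X_j^{-2}\ge JS^2\nu/\widetilde X .
\]
On $\mathcal K_I\cap\mathcal G_I$ the triangle inequality gives $\sum_{j\in I}|z_jG_j|^2\ge\pen_I/4$. Hence
\[
J\widetilde X\one_{\mathcal K_I\cap\mathcal G_I}\lesssim\frac{\widetilde X^2}{S^2\nu}\sum_{j\in I}|z_j|^2|G_j|^2 .
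\]
Since $G_j=S_j+n^{-1}\sum_i\phi_{ij}\overline{\eta_{ij}}$, inequality \eqref{eq:MZ} yields $\|G_j\|_4^2\lesssim S^2+S/n\le S^2(1+\nu)$. The last display therefore has expectation $\lesssim Z(1+\nu)/\nu$. Note that $\min(1,\nu)(1+\nu)/\nu\le2$. Inserting this in \eqref{eq:loss}, and using the Cauchy--Schwarz inequality on $\mathcal G_I^c$, we obtain
\begin{equation}\label{eq:second}
\E\mathcal L_I\lesssim Z+J\nu\,\PP(\mathcal G_I^c)^{1/2}.
\end{equation}

\smallskip\noindent\emph{Summation over the blocks.}
Let $T_1=T$ if $m\ge2$, and $T_1=t\sqrt n$ if $m=1$. Put
\[
K=\min\{T_1^{1/(2p+2a+1)},(Tm)^{1/(2p+4a+1)}\}.
\]
Then $T^{1/(4p+4a+2)}\le K\le T$, and $\Psi[v^*]\asymp K^{-2(p-s)}\ge1/T$ by \eqref{eq:pol}. The contribution of the block $I$ to the risk is $\lesssim(m/t)J^{2s}\E\mathcal L_I$. By \eqref{eq:first}, the blocks with $J\le K$ contribute
\[
\lesssim\sum_{J\le K}J^{2s+1}v_J^*+\sum_{j\ge1}\omega_j|[\lambda]_j|^2\chi_j\lesssim K^{-2(p-s)}+\Phi_{nm},
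\]
where $J$ runs over powers of two. By \eqref{eq:second}, the remaining blocks and the frequencies beyond the last block contribute
\[
\lesssim\sum_{j>K}\omega_j|[\lambda]_j|^2+\sum_{K<J\le T}J^{2s+1}v_J^*\,\PP(\mathcal G_I^c)^{1/2}.
\]
The first sum is at most $rK^{-2(p-s)}$. Since $v_J^*\le3T^{4a}$, the second is $\lesssim1/T$ by Lemma~\ref{l:conc} below. The frequency zero contributes at most $\sqrt r/T$. \qed

\subsection{Auxiliary results}
We use the following consequence of \cite[Corollary~2]{Rey03}. Let $N$ be a Poisson process with finite non-atomic intensity measure $\pi$. Let $(\psi_c)$ be a countable family of real functions with $|\psi_c|\le b$ and $\int\psi_c^2\,d\pi\le\varsigma^2$. Then $F=\sup_c|\int\psi_c\,d(N-\pi)|$ satisfies
\begin{equation}\label{eq:tal}
\PP\big(F>2\,\E F+C(\varsigma\sqrt x+bx)\big)\le e^{-x},\qquad x>0,
\end{equation}
with a universal constant $C$.

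\begin{lem}\label{l:conc}
In the setting of Theorem~\ref{thm:adap}, fix $\delta,q>0$. Then $\PP(\mathcal G_I^c)\lesssim T^{-q}$ for all blocks with $T^\delta\le J\le T$, with a constant that also depends on $\delta$ and $q$.
\end{lem}

\begin{proof}
We may assume that $T$ is large. Let $L=\log T$, and let $\mathcal E$ be the event that $|\eta_{ij}|\le L$ for all $i\le n$ and $j\in I$. By Hoeffding's inequality, $\PP(\mathcal E^c)\le4T^2e^{-L^2/4}$.

Put $V_*=\max_{i\le n,\,j\in I}|V_{ij}|$. On $\mathcal E$ we have $V_*^2\lesssim S+L^2$, and $S\lesssim S_j\le2M_j+2L^2$ for every $j\in I$. Averaging over $j$ gives
\[
V_*^2\lesssim L^2\,nW_I/J\qquad\text{on }\mathcal E .
\]

Condition on the error samples, and regard $(N_1,\dots,N_n)$ as one Poisson process on $\{1,\dots,n\}\times[0,1)$. Then $F=(\sum_{j\in I}|R_j|^2)^{1/2}$ is a supremum as in \eqref{eq:tal}, for the functions
\[
\psi_c(i,x)=\frac1{n\sqrt t}\,\Re\sum_{j\in I}c^{(j)}\,\overline{V_{ij}}\,e_{-j}(x),
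\]
where $c=(c^{(j)})_{j\in I}$ runs through a countable dense subset of the unit ball of $\mathbb C^I$. The conditional mean of $F^2$ is $\mu\sum_{j\in I}M_j/n\le\mu W_I$. By the Cauchy--Schwarz inequality, $\lambda\star f_i\le(rd\sum_l\alpha_l)^{1/2}$. Using Parseval's identity, on $\mathcal E$ we may therefore take
\[
\varsigma^2\lesssim\frac{V_*^2}n\lesssim\frac{L^2W_I}J,\qquad
b^2=\frac{JV_*^2}{n^2t}\lesssim\frac{L^2W_I}T .
\]
Apply \eqref{eq:tal} with $x=L^2$. On $\mathcal E$, with conditional probability at least $1-e^{-L^2}$,
\[
F\le\sqrt{W_I}\,\big(2\sqrt\mu+C'L^2J^{-1/2}+C'L^3T^{-1/2}\big)\le\sqrt{W_I}\,(2\sqrt\mu+1),
\]
because $J\ge T^\delta$ and $T$ is large. In that case $F^2\le5(1+\mu)W_I$.

Finally, $T\widehat\mu$ is Poisson with mean $T\mu\le T\sqrt r$. By Chernoff's bound, $\widehat\mu\ge\mu-1/2$ except on an event of probability exponentially small in $T$. Outside the three exceptional events we have $F^2\le10(1+\widehat\mu)W_I\le\pen_I/4$. Their total probability decays faster than any power of $T$.
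\end{proof}

\begin{thebibliography}{BGKM13}

\bibitem[Ben18]{Ben18} R.~Benhaddou. Minimax adaptive wavelet estimator for the simultaneous blind deconvolution with fractional Gaussian noise. arXiv:1806.00558 (2018).

\bibitem[BGKM13]{BGKM13} J.~Bigot, S.~Gadat, T.~Klein and C.~Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. \emph{Electron. J. Stat.} 7 (2013), 881--931.

\bibitem[CL11]{CL11} F.~Comte and C.~Lacour. Data-driven density estimation in the presence of additive noise with unknown distribution. \emph{J. R. Stat. Soc. Ser. B} 73 (2011), 601--627.

\bibitem[DM08]{DM08} A.~Delaigle and A.~Meister. Density estimation with heteroscedastic error. \emph{Bernoulli} 14 (2008), 562--579.

\bibitem[Ful87]{Ful87} W.~A. Fuller. \emph{Measurement Error Models}. Wiley, 1987.

\bibitem[HKP98]{HKP98} P.~Hall, G.~Kerkyacharian and D.~Picard. Block threshold rules for curve estimation using kernel and wavelet methods. \emph{Ann. Statist.} 26 (1998), 922--942.

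\bibitem[Joh09]{Joh09} J.~Johannes. Deconvolution with unknown error distribution. \emph{Ann. Statist.} 37 (2009), 2301--2323.

\bibitem[JS13]{JS13} J.~Johannes and M.~Schwarz. Adaptive circular deconvolution by model selection under unknown error distribution. \emph{Bernoulli} 19 (2013), 1576--1611.

\bibitem[JS26]{JS26} J.~Johannes and M.~Siebel. Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516 (2026).

\bibitem[Kro19]{Kro19} M.~Kroll. Nonparametric intensity estimation from noisy observations of a Poisson process under unknown error distribution. \emph{Metrika} 82 (2019), 961--990. arXiv:1703.05619.

\bibitem[Lab70]{Lab70} A.~Labeyrie. Attainment of diffraction limited resolution in large telescopes by Fourier analysing speckle patterns in star images. \emph{Astron. Astrophys.} 6 (1970), 85--87.

\bibitem[LL73]{LL73} C.~Y.~C. Liu and A.~W. Lohmann. High resolution image formation through the turbulent atmosphere. \emph{Opt. Commun.} 8 (1973), 372--377.

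\bibitem[Neu97]{Neu97} M.~H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. \emph{J. Nonparametr. Stat.} 7 (1997), 307--330.

\bibitem[NS48]{NS48} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16 (1948), 1--32.

\bibitem[PRF90]{PRF90} J.~Primot, G.~Rousset and J.~C. Fontanella. Deconvolution from wave-front sensing: a new technique for compensating turbulence-degraded images. \emph{J. Opt. Soc. Amer. A} 7 (1990), 1598--1608.

\bibitem[PS11]{PS11} M.~Pensky and T.~Sapatinas. Multichannel boxcar deconvolution with growing number of channels. \emph{Electron. J. Stat.} 5 (2011), 53--82.

\bibitem[Rei93]{Rei93} R.-D. Reiss. \emph{A Course on Point Processes}. Springer, 1993.

\bibitem[Rey03]{Rey03} P.~Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. \emph{Probab. Theory Related Fields} 126 (2003), 103--153.

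\end{thebibliography}

\end{document}
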